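# Tight Dimension Reduction for Min-Sum $k$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In min-sum $k$-clustering, $n$ points are divided into $k$ clusters, and one pays the distance between every two points that share a cluster. We determine how many Euclidean dimensions are needed to retain the cost of all $k$-partitions within factor $1\pm\varepsilon$. Dallal and Krauthgamer proved that a Gaussian map to dimension $O(\varepsilon^{-2}(\mathrm{ddim}\cdot\log(1/\varepsilon)+\log k+\log\log n))$ suffices, where $\mathrm{ddim}$ is the doubling dimension of the input.

Our main result is that the optimal dimension, over all maps and with no assumption on the input, is
$$\Theta\Big(\min\Big\{\frac{\log k}{\varepsilon^2},\ \frac{\sqrt{k\log k}}{\varepsilon}\Big\}\Big)$$
for every $k\ge2$ and $0<\varepsilon<1/4$. For fixed $k$ this is $\Theta(1/\varepsilon)$, the square root of the usual Johnson–Lindenstrauss dependence. Our maps depend on the input and are nonlinear, and nonlinearity is necessary.

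Our second result concerns the Gaussian map itself. We improve its bound to $O(\varepsilon^{-2}(\mathrm{ddim}+\log k+\log\log n))$, and show that no linear map can avoid any of these three terms.

## 1 Introduction

Most clustering objectives measure how far the points lie from a few centers. The min-sum objective has no centers, and charges each cluster for all the distances inside it. An instance is a multiset $X$ of $n$ points in $\mathbb R^d$. A *$k$-partition* $\mathcal P$ divides $X$ into at most $k$ clusters, and has cost
$$\mathrm{cost}(\mathcal P)=\sum_{A\in\mathcal P}\ \sum_{x,y\in A}\|x-y\|,$$
where pairs are ordered. The smallest possible cost is denoted by $\mathrm{OPT}$.

For a map $g$, let $\mathrm{cost}(g(\mathcal P))$ be the same sum with $\|g(x)-g(y)\|$ in place of $\|x-y\|$. Copies of a point always have the same image.

**Definition 1.1 ($\varepsilon$-Embedding).** A map $g:X\to\mathbb R^t$ is an *$\varepsilon$-embedding* if
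$$\forall\, k\text{-partition }\mathcal P\text{ of }X,\qquad \mathrm{cost}(g(\mathcal P))\in(1\pm\varepsilon)\,\mathrm{cost}(\mathcal P).$$

**Dimension reduction.** A *Gaussian JL map* is a $t\times d$ matrix of independent $N(0,1/t)$ entries. By the Johnson–Lindenstrauss (JL) Lemma [JL84], it is likely to be an $\varepsilon$-embedding for some $t=O(\varepsilon^{-2}\log n)$. Dallal and Krauthgamer [DK26, Theorem 1.2] showed that one may instead take
$$t=O\big(\varepsilon^{-2}(\mathrm{ddim}(X)\log(1/\varepsilon)+\log k+\log\log n)\big).\tag{1}$$
Here $\mathrm{ddim}(X)$ is the least $D\ge1$ for which $2^D$ balls of radius $r/2$ always suffice to cover a ball of radius $r$ in $X$.

They also proved that Gaussian maps must depend on both $\mathrm{ddim}(X)$ and $\log\log n$. This leaves open which parts of (1) are forced by the objective, and which by the choice of map.

### 1.1 Our Results

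Let $t^*(k,\varepsilon)$ be the least $t$ such that every instance, of any size and ambient dimension, has an $\varepsilon$-embedding into $\mathbb R^t$. We determine it up to an absolute constant.

**Theorem 1.2 (Optimal Target Dimension).** For all $k\ge2$ and $0<\varepsilon<1/4$,
$$t^*(k,\varepsilon)=\Theta\Big(\min\Big\{\frac{\log k}{\varepsilon^2},\ \frac{\sqrt{k\log k}}{\varepsilon}\Big\}\Big).$$

Thus the doubling dimension and $n$ can both be removed from (1). When $\varepsilon\ll\sqrt{(\log k)/k}$, the remaining term $\varepsilon^{-2}\log k$ can be improved as well. The maps depend on the input and can be computed in randomized polynomial time (Remark 3.7).

Our second theorem keeps the map and the guarantee of [DK26], and removes the factor $\log(1/\varepsilon)$ from (1).

**Theorem 1.3 (Gaussian Maps for Doubling Sets).** Let $X\subset\mathbb R^d$ have $n\ge3$ points, and let $k\ge2$ and $0<\varepsilon<1/4$. There is an absolute constant $C$ such that a Gaussian JL map with
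$$t\ge C\varepsilon^{-2}\big(\mathrm{ddim}(X)+\log k+\log\log n\big)$$
is an $\varepsilon$-embedding of $X$ with probability at least $4/5$.

Finally, we extend the lower bounds of [DK26, Theorem 3.10] from Gaussian maps to all linear maps, even those chosen after seeing the input.

**Proposition 1.4 (Linear Maps).** Let $k\ge2$ and $0<\varepsilon<1/4$. For every integer $q\ge\varepsilon^{-3}$ there are two instances on which every linear $\varepsilon$-embedding has target dimension $\Omega(\varepsilon^{-2}\log q)$. The first has $n=q^{O(1)}$, and hence $\mathrm{ddim}=O(\log q)$. The second has $\mathrm{ddim}=O(1)$ and $\log\log n=O(\log q)$.

Together with Theorem 1.2, this shows that linear maps need each of $\mathrm{ddim}$, $\log k$ and $\log\log n$ in Theorem 1.3, once that quantity exceeds a constant multiple of $\log(1/\varepsilon)$. It also shows that the maps in Theorem 1.2 cannot be linear.

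### 1.2 Related Work

The closest work is [DK26]. Besides (1), it gives a bound in terms of the aspect ratio. Earlier, Gottlieb and Krauthgamer [GK09] and Bartal and Gottlieb [BG14] applied nonlinear snowflake embeddings to min-sum clustering. Their target dimension depends on the doubling dimension, and the image is evaluated using squared distances.

For $k$-means and $k$-median, Gaussian maps need only $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions [MMR19]; see also [CEM+15, BBC+19], and [JKSSY26] for discrete centers. Preserving all pairwise distances requires a dimension that grows with $n$ [LN17], and the sharp upper bound for that problem is due to Jain [Jai26]. Terminal embeddings [EFN17, MMMR18, NN19] preserve the distances from all points to a designated set. They have been used for center-based clustering, for example in [BBC+19].

### 1.3 Technical Overview

All our upper bounds use an idea of [DK26], which is to charge errors to the $1$-median centers of an optimal partition. Let $r_x$ be the distance from $x$ to these centers. If a map preserves the distances to the centers, then even a badly distorted pair adds only $O(\min\{r_x,r_y\})$ to the error. These quantities sum to at most $k\cdot\mathrm{OPT}$ over *all* pairs, so one application of Markov's inequality handles all partitions.

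On doubling sets, a Gaussian map preserves the distances to the centers by a Gaussian-width estimate, as in Indyk and Naor [IN07]. On general sets, we repair the points where it fails using a terminal embedding.

Going below $\varepsilon^{-2}$ requires the errors of different pairs to cancel. We retain an $O(m)$-dimensional subspace and each point's distance from it, and project only the directions of the residuals, to $\mathbb R^m$. Growing a subspace and recording residual lengths follows Sohler and Woodruff [SW18]. A related split into a low-rank part and a remainder appears in [CEM+15].

We show that the directions enter the cost only through two squared norms, each an $O(k/m)$ fraction of the cost. With the cost normalized to $1$, the projection changes each norm by $O(\sqrt{(\log k)/m})$. The squares therefore change by only $O(\sqrt{k\log k}/m)$.

For the lower bound, we turn the preservation of all partitions into an exponential-moment bound on the errors of individual distances. When $t=\Omega(k\log k)$, this contradicts the standard rank–trace bound [Alo03] for a simplex.

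For smaller $t$ we add sparse vectors to the simplex, as do Larsen and Nelson [LN17], but with coefficients decaying like $1/\sqrt l$. Any embedding is nearly linear on most of these vectors. We then detect large errors with a Riesz product, the classical test function for Sidon sets, built from the kernel of that linear map.

### 1.4 Conclusions

For arbitrary maps, the optimal dimension depends only on $k$ and $\varepsilon$, and changes form at $\varepsilon\approx\sqrt{(\log k)/k}$. When the map must be fixed before the input is seen, as in a stream, Theorem 1.3 is the applicable result. We do not determine the optimal dimension for costs with powers of distances.

## 2 Preliminaries

Throughout, $k\ge2$ and all hidden constants are absolute. Sums over $X$ count multiplicities, and $a_+=\max\{a,0\}$. In the upper bounds it suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$.

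### 2.1 Reference Centers

The next lemma is a form of the charging argument of [DK26].

**Lemma 2.1 (Reference Centers).** There are a set $T\subseteq X$ with $|T|\le k$ and weights $w_x\ge1$ such that
$$\sum_{x\in X}\frac1{w_x}\le k,\qquad \sum_{x\in X}w_x\,\mathrm{dist}(x,T)\le\mathrm{OPT}.$$
Consequently, any numbers $0\le r_x\le\mathrm{dist}(x,T)$ satisfy
$$\sum_{x,y\in X}\min\{r_x,r_y\}\le k\cdot\mathrm{OPT}.\tag{2}$$

*Proof.* In each cluster $A$ of an optimal partition, choose $c\in A$ minimizing $\sum_{x\in A}\|x-c\|$, and set $w_x=|A|$ for $x\in A$. By averaging, $|A|\sum_{x\in A}\|x-c\|\le\sum_{x,y\in A}\|x-y\|$. This gives the first two inequalities. By Cauchy–Schwarz, the sum in (2) is at most $(\sum_x\sqrt{r_x})^2\le(\sum_x1/w_x)(\sum_xw_xr_x)$. ∎

### 2.2 Gaussian JL Maps

For a Gaussian JL map $G:\mathbb R^d\to\mathbb R^t$, write $Z(u)=\|Gu\|-\|u\|$. The *Gaussian width* of a set $W$ is $\omega(W)=\mathbb E\sup_{u\in W}\langle\gamma,u\rangle$, where $\gamma$ is a standard Gaussian vector.

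A random variable $\zeta$ is *$\sigma$-subgaussian* if $\Pr[|\zeta|>s]\le2e^{-s^2/\sigma^2}$ for all $s>0$. Integrating this tail gives, for $\lambda\ge0$,
$$\mathbb E(|\zeta|-\lambda)_+^2\le2\sigma^2e^{-\lambda^2/\sigma^2}.\tag{3}$$

**Lemma 2.2 (Deviation Inequality [Sch06], [LMPV17, Theorems 1.3 and 1.4]).** For all $u,v$, the variable $Z(u)-Z(v)$ is $O(\|u-v\|/\sqrt t)$-subgaussian. Moreover, let $W$ lie in the ball of radius $\rho$ around the origin, and let $s\ge1$. With probability at least $1-e^{-s^2}$,
$$\sup_{u\in W}|Z(u)|=O\big((\omega(W)+s\rho)/\sqrt t\big).$$

**Lemma 2.3 (Terminal Extension [NN19, Lemma 3.2]).** Let $T$ be finite, and let $U$ be the set of normalized differences of distinct points of $T$. Suppose that $|Z(u)|<\varepsilon$ for all $u$ in the convex hull of $U$. Then for every $x\in\mathbb R^d$ there is $\tilde x\in\mathbb R^{t+1}$ such that
$$\forall c\in T,\qquad\|\tilde x-(Gc,0)\|\in(1\pm O(\varepsilon))\|x-c\|.$$

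**Lemma 2.4 (Optimality of JL [LN17, Theorem 2]).** If $q^{-0.49}\le\varepsilon<1/3$, there is a set of $q$ Euclidean points for which every map to $\mathbb R^t$ that preserves all distances within factor $1\pm\varepsilon$ has $t=\Omega(\varepsilon^{-2}\log q)$.

## 3 Dimension Reduction for Min-Sum $k$-Clustering

This section proves Theorem 1.3 and then the upper bound of Theorem 1.2. Fix $T$ and the weights $w_x$ from Lemma 2.1.

### 3.1 Upper Bound for Doubling Dimension

**Lemma 3.1 (Distances to the Centers).** Under the assumptions of Theorem 1.3, with probability at least $9/10$,
$$\forall x\in X,\ c\in T,\qquad|Z(x-c)|\le\varepsilon\big(3\|x-c\|+\mathrm{OPT}/n^2\big).$$

*Proof.* Associate with each $c\in T$ the radii $2^i\,\mathrm{OPT}/n^2$ for $0\le i\le\lceil\log_2(2n^2)\rceil$, and the radii $2\|c-c'\|$ for $c'\in T$. For every $x\in X$, one of these radii $\rho$ satisfies
$$\|x-c\|\le\rho\le3\|x-c\|+\mathrm{OPT}/n^2.$$
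Indeed, if $\|x-c\|\le2\,\mathrm{OPT}$, a radius of the first kind works. Otherwise the center $c'$ nearest to $x$ has $\|x-c'\|\le\mathrm{OPT}<\|x-c\|/2$, and $\rho=2\|c-c'\|$ works.

For each $i$, the set $W=\{x-c:x\in X,\ \|x-c\|\le\rho\}$ is covered by $2^{i\cdot\mathrm{ddim}(X)}$ balls of radius $2^{-i}\rho$. Dudley's entropy bound therefore gives
$$\omega(W)=O\Big(\sum_{i\ge1}2^{-i}\rho\sqrt{i\cdot\mathrm{ddim}(X)}\Big)=O\big(\rho\sqrt{\mathrm{ddim}(X)}\big).$$
There are $O(k(k+\log n))$ pairs $(c,\rho)$. Apply Lemma 2.2 with $s^2=O(\log k+\log\log n)$ and take a union bound. With probability at least $9/10$, we have $\sup_W|Z|\le\varepsilon\rho$ for all these pairs. ∎

*Proof of Theorem 1.3.* Let $r_x=\mathrm{dist}(x,T)$. Consider a pair $x,y$, named so that $r_y\le r_x$. Let $p$ be the point of $T\cup\{x\}$ nearest to $y$, and put
$$\ell_{xy}=\|y-p\|=\min\{\|x-y\|,r_x,r_y\},\qquad\zeta_{xy}=Z(x-y)-Z(x-p).$$
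By Lemma 2.2, $\zeta_{xy}$ is $O(\ell_{xy}/\sqrt t)$-subgaussian. Since $t\ge C\varepsilon^{-2}\log k$, inequality (3) gives $\mathbb E(|\zeta_{xy}|-\varepsilon\ell_{xy})_+\le\varepsilon\ell_{xy}/(10k)$. By (2) and Markov's inequality, with probability at least $9/10$,
$$\sum_{x,y\in X}(|\zeta_{xy}|-\varepsilon\ell_{xy})_+\le\varepsilon\,\mathrm{OPT}.$$

Suppose that this event and the event of Lemma 3.1 both occur. The bound of that lemma applies to $Z(x-p)$, trivially so if $p=x$. As $\|x-p\|\le2\|x-y\|$, we obtain
$$|Z(x-y)|\le7\varepsilon\|x-y\|+\varepsilon\,\mathrm{OPT}/n^2+(|\zeta_{xy}|-\varepsilon\ell_{xy})_+.$$
Sum over the pairs that share a cluster of any $k$-partition $\mathcal P$. The total error is at most $7\varepsilon\,\mathrm{cost}(\mathcal P)+2\varepsilon\,\mathrm{OPT}\le9\varepsilon\,\mathrm{cost}(\mathcal P)$. ∎

### 3.2 Upper Bound for Low Accuracy

**Lemma 3.2 (Repaired Gaussian Map).** Every instance has an $\varepsilon$-embedding into dimension $O(\varepsilon^{-2}\log(k/\varepsilon))$.

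*Proof.* Let $G$ be a Gaussian JL map to dimension $\lceil C\varepsilon^{-2}\log(k/\varepsilon)\rceil$, and let $r_x=\mathrm{dist}(x,T)$. The convex hull in Lemma 2.3 has Gaussian width $O(\sqrt{\log k})$. By Lemma 2.2, the hypothesis of Lemma 2.3 holds with probability at least $9/10$.

Call a vector $u$ *distorted* if $|Z(u)|>\varepsilon\|u\|$. Call a pair $(x,y)$ *bad* if $x-y$ is distorted, or if $x-c$ or $y-c$ is distorted for some $c\in T$. For large $C$, each pair is bad with probability at most $\varepsilon/(10k)$. By (2) and Markov's inequality, with probability at least $9/10$,
$$\sum_{(x,y)\text{ bad}}\min\{r_x,r_y\}\le\varepsilon\,\mathrm{OPT}.$$

Fix $G$ satisfying both events. Set $g(x)=(Gx,0)$ if no vector $x-c$ with $c\in T$ is distorted, and $g(x)=\tilde x$ otherwise. In both cases $\|g(x)-(Gc,0)\|\in(1\pm O(\varepsilon))\|x-c\|$ for all $c\in T$.

A pair that is not bad has error at most $\varepsilon\|x-y\|$. For a bad pair with $r_y\le r_x$, let $c$ be the center nearest to $y$. Then $\|x-y\|$ is within $r_y$ of $\|x-c\|$, and $\|g(x)-g(y)\|$ is within $O(r_y)$ of $\|g(x)-(Gc,0)\|$. This pair therefore has error $O(\varepsilon\|x-y\|+\min\{r_x,r_y\})$. Hence every $k$-partition $\mathcal P$ has total error $O(\varepsilon)(\mathrm{cost}(\mathcal P)+\mathrm{OPT})=O(\varepsilon)\,\mathrm{cost}(\mathcal P)$. ∎

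### 3.3 Upper Bound for High Accuracy

**Proposition 3.3 (Error Inversely Proportional to the Dimension).** For every integer $m\ge k$, every instance has an $O(\sqrt{k\log k}/m)$-embedding into $\mathbb R^{3m}$.

For a linear subspace $V$, let $\Pi$ be the orthogonal projection onto $V$. In this subsection $r_x=\mathrm{dist}(x,V)$ and $X_+=\{x\in X:r_x>0\}$. For $x\in X_+$, write $x=\Pi x+r_xu_x$, where $u_x$ is a unit vector.

The proof uses three lemmas. The first chooses $V$, the second replaces the vectors $u_x$ by vectors in $\mathbb R^m$, and the third describes the coefficients with which they enter the cost.

**Lemma 3.4 (Spread Residuals).** There is a subspace $V\supseteq T$ of dimension at most $k+m$ such that every positive semidefinite matrix $B$, indexed by $X_+$ and with $B_{xx}\le r_x$, satisfies
$$\sum_{x,y\in X_+}B_{xy}\langle u_x,u_y\rangle\le\frac{2k}m\,\mathrm{OPT}.$$

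*Proof.* Start with $V=\mathrm{span}(T)$, so that $\sum_xw_xr_x\le\mathrm{OPT}$. Let $\Sigma=\sum_{x\in X_+}w_xr_xu_xu_x^\top$. While $\|\Sigma\|_{\rm op}>2\,\mathrm{OPT}/m$, add a top unit eigenvector $v$ of $\Sigma$ to $V$, and recompute $\Sigma$. Since $v\perp V$, this changes $r_x$ to
$$r_x\sqrt{1-\langle u_x,v\rangle^2}\le r_x-\tfrac12r_x\langle u_x,v\rangle^2.$$
Each step thus lowers $\sum_xw_xr_x$ by more than $\mathrm{OPT}/m$, so there are at most $m$ steps.

At the end, every $a\in\mathbb R^{X_+}$ satisfies
$$\Big\|\sum_xa_xu_x\Big\|^2\le\frac{2\,\mathrm{OPT}}m\sum_x\frac{a_x^2}{w_xr_x}.$$
Write $B$ as a sum of matrices $aa^\top$ and add these inequalities. The claim follows from $\sum_xB_{xx}/(w_xr_x)\le\sum_x1/w_x\le k$. ∎

Fix this $V$. If $X_+$ is empty then $\Pi$ is an isometry on $X$, so assume otherwise. In particular $\mathrm{OPT}>0$. Put $p_x=w_xr_x/\mathrm{OPT}$, so that $\sum_xp_x\le1$, and define a norm on $\mathbb R^{X_+}$ by
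$$\|a\|_*^2=\|a\|_1^2+\frac1k\sum_x\frac{a_x^2}{p_x}.$$

**Lemma 3.5 (Random Directions).** Let $G:\mathbb R^d\to\mathbb R^m$ be a Gaussian JL map. Put $v_x=Gu_x/\|Gu_x\|$ and $\xi_{xy}=\big|\|v_x-v_y\|-\|u_x-u_y\|\big|$. For some $\eta=O(\sqrt{(\log k)/m})$, with probability at least $4/5$,
$$\forall a\in\mathbb R^{X_+},\qquad\bigg|\Big\|\sum_xa_xv_x\Big\|-\Big\|\sum_xa_xu_x\Big\|\bigg|\le\eta\|a\|_*,\tag{4}$$
$$\sum_{x,y\in X_+}\min\{r_x,r_y\}(\xi_{xy}-\eta)_+^2\le\eta^2\,\mathrm{OPT}.\tag{5}$$

*Proof.* Let $\zeta_x$ be $\sigma$-subgaussian variables, not necessarily independent. If $\|a\|_*\le1$, then Cauchy–Schwarz gives
$$\sum_x|a_x\zeta_x|\le\lambda+\Big(k\sum_xp_x(|\zeta_x|-\lambda)_+^2\Big)^{1/2}.$$
Taking $\lambda=\sigma\sqrt{\ln k}$ and using (3), we obtain
$$\mathbb E\sup_{\|a\|_*\le1}\sum_x|a_x\zeta_x|=O(\sigma\sqrt{\log k}).\tag{6}$$

Since $\|v_x-Gu_x\|=|Z(u_x)|$, the left side of (4) is at most
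$$\Big|Z\Big(\sum_xa_xu_x\Big)\Big|+\sum_x|a_xZ(u_x)|.$$
The set $\{\sum_xa_xu_x:\|a\|_*\le1\}$ lies in the unit ball. By (6) with $\zeta_x=\langle\gamma,u_x\rangle$, its Gaussian width is $O(\sqrt{\log k})$, so Lemma 2.2 bounds the first term. The second term is bounded by (6) with $\zeta_x=Z(u_x)$ and Markov's inequality. For a large enough constant in $\eta$, (4) holds with probability at least $9/10$.

Next, $\xi_{xy}\le|Z(u_x-u_y)|+|Z(u_x)|+|Z(u_y)|$, so $\xi_{xy}$ is $O(1/\sqrt m)$-subgaussian. For a large enough constant in $\eta$, (3) gives $\mathbb E(\xi_{xy}-\eta)_+^2\le\eta^2/(10k)$. By (2) and Markov's inequality, (5) holds with probability at least $9/10$. ∎

For $x,y\in X_+$, including $x=y$, define
$$D_{xy}=\sqrt{\|\Pi x-\Pi y\|^2+r_x^2+r_y^2},\qquad\kappa_{xy}=\frac{r_xr_y}{D_{xy}}\le\min\{r_x,r_y\}.$$
Thus $D_{xy}$ is what the distance would be if the two residuals were orthogonal. We represent $\kappa$ by Fourier features, as in [RR07].

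**Lemma 3.6 (Features).** There are real functions $\phi_x$ on a measure space such that
$$\int\phi_x\phi_y=\kappa_{xy},\qquad\int|\phi_x\phi_y|\le2\min\{r_x,r_y\}.$$
In particular, $\kappa$ is positive semidefinite.

*Proof.* Let $\gamma$ be a standard Gaussian vector, let $\psi$ be uniform in $[0,2\pi]$, and give $s\in(0,\infty)$ the measure $\sqrt{2/\pi}\,ds$. On the product space, put
$$\phi_x=\sqrt2\,r_x\,e^{-s^2r_x^2/2}\cos(s\langle\gamma,\Pi x\rangle+\psi).$$
The average of $\phi_x\phi_y$ over $\psi$ and $\gamma$ is $r_xr_ye^{-s^2D_{xy}^2/2}$, whose integral over $s$ is $\kappa_{xy}$. Bounding the cosines by $1$ gives $\int|\phi_x\phi_y|\le2r_xr_y/\sqrt{r_x^2+r_y^2}$. ∎

*Proof of Proposition 3.3.* Fix $G$ satisfying (4) and (5), and define
$$g(x)=(\Pi x,\ r_xv_x)\in V\oplus\mathbb R^m,$$
where the second component is zero if $r_x=0$. The dimension is at most $k+2m\le3m$. Every pair with an endpoint outside $X_+$ is preserved exactly.

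Fix a $k$-partition $\mathcal P$, and let $\sum_{\mathcal P}$ denote summation over all $x,y\in X_+$ in a common cluster. Write $\ell_{xy}=\|x-y\|$ and $\ell'_{xy}=\|g(x)-g(y)\|$. From $\ell_{xy}^2=D_{xy}^2-2r_xr_y\langle u_x,u_y\rangle$ we get the identity
$$\ell_{xy}=D_{xy}-\kappa_{xy}\langle u_x,u_y\rangle-\frac{(D_{xy}-\ell_{xy})^2}{2D_{xy}}.\tag{7}$$
The same identity holds with $\ell'$ and $v$ in place of $\ell$ and $u$. Define
$$F=\sum_{\mathcal P}\kappa_{xy}\langle u_x,u_y\rangle,\qquad R=\sum_{\mathcal P}\frac{(D_{xy}-\ell_{xy})^2}{2D_{xy}},$$
and define $F',R'$ in the same way from $v$ and $\ell'$. The error in the cost of $\mathcal P$ is then at most $|F'-F|+|R'-R|$.

*Step 1: $F$ and $R$ are small.* Setting the entries of $\kappa$ between different clusters to zero keeps it positive semidefinite, so Lemma 3.4 applies to $F$. For $R$, the bounds $|D_{xy}-\ell_{xy}|\le2\kappa_{xy}|\langle u_x,u_y\rangle|$ and $2\kappa_{xy}\le D_{xy}$ give
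$$R\le\sum_{\mathcal P}\kappa_{xy}\langle u_x,u_y\rangle^2.$$
The matrix $(\kappa_{xy}\langle u_x,u_y\rangle)$ is positive semidefinite by the Schur product theorem, so Lemma 3.4 applies in the same way. Hence
$$F,R\le\frac{2k}m\,\mathrm{cost}(\mathcal P).\tag{8}$$
Since $m\ge k$, summing (7) also yields
$$\sum_{\mathcal P}\min\{r_x,r_y\}\le\sum_{\mathcal P}D_{xy}\le\mathrm{cost}(\mathcal P)+F+R\le5\,\mathrm{cost}(\mathcal P).\tag{9}$$

*Step 2: their square roots change little.* By Lemma 3.6,
$$F=\sum_{A\in\mathcal P}\int\Big\|\sum_{x\in A\cap X_+}\phi_xu_x\Big\|^2,$$
and likewise for $F'$. Apply the triangle inequality in $L_2$, and then (4) at each point of the measure space. This gives
$$(\sqrt{F'}-\sqrt F)^2\le\eta^2\Big(2\sum_{\mathcal P}\min\{r_x,r_y\}+\frac1k\sum_{x\in X_+}\frac{\kappa_{xx}}{p_x}\Big)\le11\eta^2\,\mathrm{cost}(\mathcal P),$$
where the last step uses (9) and $\kappa_{xx}/p_x\le\mathrm{OPT}/w_x$.

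For $R$, observe that
$$\ell_{xy}^2=\|\Pi x-\Pi y\|^2+(r_x-r_y)^2+r_xr_y\|u_x-u_y\|^2,$$
and likewise for $\ell'_{xy}$. Thus $|\ell'_{xy}-\ell_{xy}|\le\sqrt{r_xr_y}\,\xi_{xy}$. The triangle inequality, (5) and (9) give
$$(\sqrt{R'}-\sqrt R)^2\le\sum_{\mathcal P}\frac{\kappa_{xy}\xi_{xy}^2}2\le\sum_{\mathcal P}\min\{r_x,r_y\}\big(\eta^2+(\xi_{xy}-\eta)_+^2\big)\le6\eta^2\,\mathrm{cost}(\mathcal P).$$

*Step 3: combining the bounds.* We have $|F'-F|\le2\sqrt F\,|\sqrt{F'}-\sqrt F|+(\sqrt{F'}-\sqrt F)^2$, and the same holds for $R$. By (8) and Step 2, the relative error is $O(\eta\sqrt{k/m}+\eta^2)=O(\sqrt{k\log k}/m)$. ∎

*Proof of the upper bound in Theorem 1.2.* If $\varepsilon\ge\sqrt{(\ln k)/k}$, then $\log(k/\varepsilon)=O(\log k)$, and Lemma 3.2 gives dimension $O(\varepsilon^{-2}\log k)$. Otherwise apply Proposition 3.3 with $m=\lceil C\sqrt{k\ln k}/\varepsilon\rceil\ge k$. In each case this is the smaller of the two bounds. ∎

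**Remark 3.7 (Computing the maps).** The optimal partition is used only through Lemma 2.1 and the inequality $\mathrm{OPT}\le\mathrm{cost}(\mathcal P)$. At the price of constant factors, it can be replaced by a partition with $O(k)$ clusters and cost $O(\mathrm{OPT})$. Such a partition can be found in polynomial time [BCR01]. The remaining steps are eigenvector computations, Gaussian projections, and the convex programs of [NN19, Section 3.3]. Both constructions succeed with probability at least $4/5$.

## 4 Lower Bounds

Most of this section is devoted to the following statement.

**Proposition 4.1 (Arbitrary Maps).** For all integers $t\ge k\ge2$, there is an instance for which every $\varepsilon$-embedding into $\mathbb R^t$ has $\varepsilon=\Omega(\sqrt{k\log k}/t)$.

Fix the parameters
$$K=400k,\qquad s=\lceil t/k\rceil,\qquad N=sK,\qquad L=\frac{\ln K}s.$$
Then $400t\le N\le800t$, and the goal is to prove $\varepsilon=\Omega(\sqrt{L/N})$. We treat the cases $L\le L_0$ and $L>L_0$ separately, where $L_0$ is a large absolute constant chosen in Section 4.3.

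For a map $g$, let $\Delta$ be the $n\times n$ matrix of errors
$$\Delta(x,y)=\|g(x)-g(y)\|-\|x-y\|.$$

### 4.1 From Partitions to Individual Distances

**Lemma 4.2 (Signed Tests).** Let $X$ have $n\ge k$ points and diameter at most $2$, and let $g$ be an $\varepsilon$-embedding. Let $\alpha_j,\beta_j\in[-1,1]^X$ have supports of size at most $n/(2k)$. Suppose that the $\alpha_j$ have pairwise disjoint supports, and so do the $\beta_j$. Then
$$\sum_j\alpha_j^\top\Delta\beta_j\le192\,\varepsilon n^2/k.$$

*Proof.* Color the points red or blue at random. Restrict each $\alpha_j$ to the red points and each $\beta_j$ to the blue points. As $\Delta$ has zero diagonal, this divides the sum by $4$ in expectation. It therefore suffices to prove the bound $48\varepsilon n^2/k$ when the sets $U_j=\mathrm{supp}\,\alpha_j\cup\mathrm{supp}\,\beta_j$ are disjoint.

Take $\lfloor k/2\rfloor\ge k/3$ bins. Place each $U_j$, and then each remaining point, into the currently smallest bin. Every bin ends with at most $4n/k$ points. Define
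$$q(\sigma)=\sum_{\text{bins }B}\ \sum_{x,y\in B}\sigma_x\sigma_y\Delta(x,y).$$
For $\sigma\in\{\pm1\}^X$, splitting each bin by sign gives a $k$-partition of cost at most $8n^2/k$. Its error under $g$ is $(q(\mathbf 1)+q(\sigma))/2$. Applying this to $\mathbf 1$ and to $\sigma$ gives $|q(\sigma)|\le24\varepsilon n^2/k$. Since $q$ is multilinear, the bound extends to all of $[-1,1]^X$.

Finally, take independent random signs $\chi_j$ and put $\sigma^\pm=\sum_j\chi_j(\alpha_j\pm\beta_j)/2$. Then $\sum_j\alpha_j^\top\Delta\beta_j=\mathbb E[q(\sigma^+)-q(\sigma^-)]\le48\varepsilon n^2/k$. ∎

**Lemma 4.3 (Exponential Moments).** Let $X$ have diameter at most $2$ and at most $2NM$ points. Suppose that it contains $N$ disjoint groups, the $i$-th consisting of $M$ copies of a point $p_i$. Let $g$ be an $\varepsilon$-embedding, let $0<\theta\le1/2$, and set
$$\tau=C\varepsilon s/\theta^2,\qquad\lambda=\frac{\ln K}{12\tau},$$
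for a large absolute constant $C$. Then there are $I\subseteq[N]$ and $X'\subseteq X$, with $|I|\ge(1-\theta)N$ and $|X\setminus X'|\le\theta NM$, such that every $x\in X'$ satisfies
$$\max_{i\in I}|\Delta(x,p_i)|\le\tau,\qquad\frac1{|I|}\sum_{i\in I}\cosh\big(\lambda\Delta(x,p_i)\big)\le e^L.$$

*Proof.* A *violation* consists of a set $S\subseteq[N]$ of size at most $s$, signs $(\chi_i)_{i\in S}$, and $\lceil\theta sM/8\rceil$ points $x$ that satisfy $|\sum_{i\in S}\chi_i\Delta(x,p_i)|>\tau$. Take a maximal family of violations whose index sets are disjoint and whose point sets are disjoint.

Each violation gives a signed indicator $\alpha$ of its points and a signed indicator $\beta$ of its groups, with $\alpha^\top\Delta\beta\ge\theta sM^2\tau/8$. Both supports have size at most $sM\le n/(2k)$. By Lemma 4.2 and $N^2/k=400s^2K$, the family has $O(\varepsilon sK/(\theta\tau))\le\theta K/2$ members. Let $I$ be the unused indices and $X_0$ the unused points. At most $\theta N/2$ indices and $\theta NM/2$ points have been used.

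Draw $i_1,\dots,i_s$ independently and uniformly from $I$, together with independent random signs $\chi_l$. Put $Y_x=\sum_l\chi_l\Delta(x,p_{i_l})$, and let $Y_x^\circ$ be the same sum with only the first occurrence of each index kept. By maximality, every outcome has fewer than $\theta sM/8$ points $x\in X_0$ with $|Y_x^\circ|>\tau$. Hence all but at most $\theta NM/2$ points of $X_0$ satisfy
$$\Pr[|Y_x^\circ|>\tau]<\frac1{4K}.\tag{10}$$
Let $X'$ consist of these points. Fix $x\in X'$ and drop the subscript.

Each $i\in I$ is drawn with probability at least $1-e^{-1/K}\ge1/(2K)$. If $|\Delta(x,p_i)|>\tau$, then at least one of the two signs at its first occurrence makes $|Y^\circ|>\tau$. This contradicts (10), which proves the first claim.

For the second claim, let $\nu=\mathbb EY^2$. Then
$$\mathbb E(Y-Y^\circ)^2\le\frac{s\nu}{|I|}\le\frac{2\nu}K,\qquad\mathbb EY^4\le3\nu^2+\tau^2\nu.$$
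Suppose that $\nu>16\tau^2$. The Paley–Zygmund inequality gives $\Pr[|Y|\ge\sqrt\nu/2]\ge9/64$, while Chebyshev's inequality gives $\Pr[|Y-Y^\circ|\ge\sqrt\nu/4]\le32/K\le1/25$. Together these contradict (10). Thus $\nu\le16\tau^2$, and
$$\Pr[|Y|>5\tau]\le\frac1{4K}+\Pr[|Y-Y^\circ|>4\tau]\le\frac3K.$$

We now use the stopping-time argument of Hoffmann-Jørgensen. By Lévy's inequality for symmetric sums, the probability that some partial sum of $Y$ exceeds $5\tau$ is at most $2\Pr[Y>5\tau]\le3/K$. The first such partial sum is at most $6\tau$. Restarting at that time and iterating gives $\Pr[Y>6j\tau]\le(3/K)^j$ for all integers $j\ge0$. Since $e^{6\lambda\tau}=\sqrt K$,
$$\Big(\frac1{|I|}\sum_{i\in I}\cosh\big(\lambda\Delta(x,p_i)\big)\Big)^s=\mathbb Ee^{\lambda Y}\le\sum_{j\ge0}K^{(j+1)/2}(3/K)^j\le K.$$
Taking $s$-th roots completes the proof. ∎

### 4.2 Large Target Dimension

*Proof of Proposition 4.1 for $L\le L_0$.* Let $X=\{e_1,\dots,e_N\}$ be the standard basis, and apply Lemma 4.3 with $M=1$ and $\theta=1/4$. If $\tau>1$, then $\varepsilon=\Omega(1/s)=\Omega(k/t)$ and we are done. So assume $\tau\le1$.

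Here $\lambda=\Theta(L/\varepsilon)$ and $e^L-1=O(L)$. The set $J=\{i\in I:e_i\in X'\}$ has at least $N/2$ elements. Since $\cosh u\ge1+u^2/2$,
$$\sum_{i,j\in J}\Delta(e_i,e_j)^2=O(N^2L/\lambda^2)=O(N^2\varepsilon^2/L).$$

Consider the symmetric matrix $B_{ij}=1-\frac12\|g(e_i)-g(e_j)\|^2$ for $i,j\in J$. It has unit diagonal and rank at most $t+2\le|J|/2$. Hence $\|B\|_F^2\ge(\mathrm{tr}\,B)^2/\mathrm{rank}\,B\ge2|J|$, and the squares of its off-diagonal entries sum to at least $N/2$. These entries satisfy $|B_{ij}|\le2|\Delta(e_i,e_j)|$. Therefore $N=O(N^2\varepsilon^2/L)$, as required. ∎

### 4.3 Small Target Dimension

Assume now that $L>L_0$. Then $s\le\ln K$ and $N\ge e^{L_0}$. We choose $L_0$ large enough for all the estimates below that require large $N$. Set
$$d=N/2,\qquad b=\lfloor e^{L/100}\rfloor\le N^{0.01},\qquad H=\sum_{l=1}^b\frac1l\ge\max\{1,L/100\},\qquad M=N^{b-1}.$$
There are $N^b=NM$ sequences $(j_l,\chi_l)_{l\le b}$ with $j_l\in[d]$ and $\chi_l\in\{\pm1\}$. Each sequence whose indices are distinct defines a unit vector
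$$z=\frac1{\sqrt H}\sum_{l=1}^b\frac{\chi_l}{\sqrt l}\,e_{j_l}.$$
The instance $X$ consists of these vectors and $N$ groups of $M$ copies each, with $p_i=e_i$ for $i\le d$ and $p_i=0$ for $i>d$. All probabilities below refer to a uniformly random sequence among the $N^b$.

We first construct the test vector.

**Lemma 4.4 (Riesz Product).** Let $Q$ be an orthogonal projection on $\mathbb R^d$, and define
$$y_i=\prod_{l=1}^b\Big(1+\chi_l\sqrt{d/l}\;Q_{ij_l}\Big)-1.$$
Then $\mathbb E|y_i|\le4$ for every $i$, and
$$\forall a\in\mathbb R^d,\qquad\mathbb E\langle y,a\rangle^2\le b\|a\|^2.\tag{11}$$
Inequality (11) also holds for the vector $y^{(l)}$ obtained by omitting the $l$-th factor.

*Proof.* Let $W=\sqrt d\,|Q_{ij}|$ for a uniform $j\in[d]$, so that $\mathbb EW^2=Q_{ii}\le1$. The $l$-th factor has expected absolute value $1+\mathbb E(W/\sqrt l-1)_+$. Moreover,
$$\sum_{l\ge1}(W/\sqrt l-1)_+\le\int_0^{W^2}(W/\sqrt u-1)\,du=W^2.$$
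By independence, $\mathbb E|1+y_i|\le e$, which proves the first claim.

We have $\mathbb Ey_i=0$, and $Q^2=Q$ gives $\mathbb E\,y_iy_{i'}=\prod_l(1+Q_{ii'}/l)-1$. Thus $\mathbb E\,yy^\top$ is a nonnegative combination of entrywise powers of $Q$ with positive exponents, and the coefficients sum to $\prod_l(1+1/l)-1=b$. Each entrywise power is a principal submatrix of a tensor power of $Q$, so its operator norm is at most $1$. This proves (11). Omitting a factor only lowers the sum of the coefficients. ∎

*Proof of Proposition 4.1 for $L>L_0$.* Let $g$ be an $\varepsilon$-embedding of $X$ into $\mathbb R^t$, translated so that $g(0)=0$. We may assume $\varepsilon\le\sqrt{L/N}$, which implies $\varepsilon s\le(\ln N)/\sqrt N$. Let $A$ be the $t\times d$ matrix with columns $a_j=g(e_j)$, and put $E=A^\top A-\mathrm{Id}$.

*Step 1: a good event.* Apply Lemma 4.3 twice, with $\theta_1=N^{-0.02}$ and with $\theta_2=0.01$. Call the resulting sets $I_1,X_1$ and $I_2,X_2$. Put $\rho=N^{-0.4}$. The first application has $\tau\le\rho/10$, and the second has $\lambda=\Theta(L/\varepsilon)$. Below, $\tau$ and $\lambda$ denote these two values.

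Let $J$ be the set of $j\in I_1\cap[d]$ such that some copy of $e_j$ lies in $X_1$. Then $|[d]\setminus J|\le4\theta_1d$.

The set $I_1$ contains an index of a group at the origin. For $x\in X_1$, the squared distances from $x$ to $0$ and to each $e_j$ with $j\in J$ therefore change by at most $5\tau$. By polarization,
$$\forall x\in X_1,\ j\in J,\qquad\big|\|g(x)\|^2-\|x\|^2\big|\le\rho,\quad|\langle g(x),a_j\rangle-x_j|\le\rho.\tag{12}$$
In particular, $|E_{ij}|\le\rho$ for $i,j\in J$.

Let $I=J\cap I_2$, and let $Q$ be the orthogonal projection onto the vectors in $\ker A$ that are supported on $I$. Then
$$\mathrm{tr}\,Q\ge|I|-t\ge0.96\,d,\qquad QE=-Q.$$
Define $y$ and $y^{(l)}$ from this $Q$ as in Lemma 4.4. They are supported on $I$.

Let $\mathcal G$ be the event that the indices $j_l$ are distinct and lie in $J$, that $z\in X_1\cap X_2$, and that $\sum_lQ_{j_lj_l}/l\ge H/2$. Since $\mathbb E\sum_l(1-Q_{j_lj_l})/l\le0.04H$, the last condition fails with probability at most $0.08$. Hence
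$$\Pr[\mathcal G]\ge1-b^2/d-4b\theta_1-\theta_1-\theta_2-0.08\ge\tfrac12.$$
On $\mathcal G$, define $\delta_i=\|g(z)-a_i\|^2-\|z-e_i\|^2$. We bound the quantity
$$\Gamma=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\in I}y_i\delta_i\Big]$$
from both sides.

*Step 2: an upper bound on $\Gamma$.* On $\mathcal G$, put $v_i=|\Delta(z,e_i)|$ for $i\in I$. Then $|\delta_i|\le5v_i$ and $\sum_{i\in I}e^{\lambda v_i}\le2Ne^L$. Since $u_+^2\le2e^u$ for all real $u$, we get $\sum_{i\in I}(\lambda v_i-2L)_+^2\le4Ne^{-L}$. Consequently,
$$\lambda\sum_{i\in I}|y_i|v_i\le2L\|y\|_1+\|y\|\sqrt{4Ne^{-L}}.$$
Lemma 4.4 gives $\mathbb E\|y\|_1\le4d$ and $\mathbb E\|y\|^2\le bd\le e^Ld$. It follows that
$$\Gamma\le O(LN/\lambda)=O(\varepsilon N).\tag{13}$$

*Step 3: a lower bound on $\Gamma$.* On $\mathcal G$, let $h=g(z)-Az$. Expanding $\|h\|^2$ and using (12) and $\|z\|_1\le\sqrt b$, we get
$$\|h\|^2\le\rho(1+\|z\|_1)^2\le4b\rho.$$
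Expanding $\delta_i$ gives
$$\sum_{i\in I}y_i\delta_i=(\|g(z)\|^2-1)\langle y,\mathbf 1\rangle+\sum_{i\in I}y_iE_{ii}-2\langle Ay,h\rangle-2\langle y,Ez\rangle.\tag{14}$$

Measure the size of a term $\zeta$ by $\mathbb E[\mathbf 1_{\mathcal G}|\zeta|]$. By (11) and (12), the first two terms of (14) each have size at most $\rho\sqrt{bd}$. Applying (11) to the rows of $A$ restricted to $I$ gives $\mathbb E\|Ay\|^2\le b\sum_{i\in I}\|a_i\|^2\le2bd$. The third term therefore has size $O(b\sqrt{\rho d})$.

For the last term, fix $l$ and write $j=j_l$. From $y_i=y_i^{(l)}+\chi_l\sqrt{d/l}\,Q_{ij}(1+y_i^{(l)})$ and $QE=-Q$, we obtain
$$\chi_l\sum_{i\in I}y_iE_{ij}=-\sqrt{d/l}\;Q_{jj}+\chi_l\sum_{i\in I}y_i^{(l)}E_{ij}+\sqrt{d/l}\sum_{i\in I}y_i^{(l)}Q_{ij}E_{ij}.\tag{15}$$
The vector $y^{(l)}$ is independent of $j$. For $j\in J$ we have $\sum_{i\in I}E_{ij}^2\le d\rho^2$ and $\sum_{i\in I}Q_{ij}^2E_{ij}^2\le\rho^2$. Conditioning on $j$ and applying (11), the last two terms of (15) each have size at most $\rho\sqrt{bd}$.

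Multiply (15) by $1/\sqrt{lH}$ and sum over $l$. These coefficients sum to at most $\sqrt b$. Substituting in (14), we find that
$$\sum_{i\in I}y_i\delta_i=2\sqrt{d/H}\sum_{l=1}^b\frac{Q_{j_lj_l}}l+\zeta,$$
where $\zeta$ has size $O(b\sqrt{\rho d})=O(N^{-0.19}\sqrt d)$. On $\mathcal G$ the main term is at least $\sqrt{dH}$. Since $\Pr[\mathcal G]\ge1/2$ and $N$ is large, $\Gamma\ge\sqrt{dH}/4$.

Comparing this with (13) gives $\varepsilon=\Omega(\sqrt{H/N})=\Omega(\sqrt{L/N})$. ∎

### 4.4 Proof of the Optimal Dimension Theorem

*Proof of the lower bound in Theorem 1.2.* Let $t=t^*(k,\varepsilon)+1$, so that $2\le t\le2t^*(k,\varepsilon)$. If $t\ge k$, Proposition 4.1 gives $t=\Omega(\sqrt{k\log k}/\varepsilon)$.

Suppose that $t<k$ and $\varepsilon<k^{-0.49}$. Every $t$-partition is a $k$-partition, so Proposition 4.1 with $t$ clusters gives $t=\Omega(\varepsilon^{-2}\log t)$. In particular $t=\Omega(k^{0.98})$. Thus $\log t=\Omega(\log k)$, and $t=\Omega(\varepsilon^{-2}\log k)$.

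Finally, suppose that $\varepsilon\ge k^{-0.49}$, and take the set of Lemma 2.4 with $k+1$ points. Any one pair, together with the remaining singletons, forms a $k$-partition. An $\varepsilon$-embedding therefore preserves every distance within factor $1\pm\varepsilon$, and $t=\Omega(\varepsilon^{-2}\log k)$. ∎

### 4.5 Linear Maps

As in [DK26], we use a point of high multiplicity to magnify a single distance.

*Proof of Proposition 1.4.* Take the $q$-point set of Lemma 2.4 for accuracy $5\varepsilon/4$, and let $u_1,u_2,\dots$ be its at most $q^2$ normalized differences. Let $Y=\{u_i\}_i$ for the first instance and $Y=\{2^iu_i\}_i$ for the second. Put $B=\sum_{y,y'\in Y}\|y-y'\|$, and let $X$ consist of $Y$ and $M=\lceil6B/\varepsilon\rceil$ copies of the origin. The bounds on $n$ follow directly.

The second instance has constant doubling dimension. Indeed, a ball of radius $r$ contains at most one point of norm above $4r$, and at most three of norm in $(r/2,4r]$. Its other points lie within $r/2$ of the origin.

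Let $A$ be a linear $\varepsilon$-embedding. The partition that separates $Y$ from the origin shows that $\sum_{y,y'\in Y}\|Ay-Ay'\|\le2B$. Now move one point $y\in Y$ to the cluster of the origin. Preservation of this partition gives
$$2M\big|\|Ay\|-\|y\|\big|\le2M\varepsilon\|y\|+3B\le2M\cdot\tfrac54\varepsilon\|y\|.$$
By linearity, $A$ preserves all distances of the $q$-point set within factor $1\pm5\varepsilon/4$. Lemma 2.4 completes the proof. ∎

## 5 AI Disclosure

This paper, including its proofs, was written by an AI system.
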